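# A Short Proof of a 2-Approximation for the Monotonic Multiple Depot Heterogeneous Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rathinam, Ravi, Bae and Sundar gave a 2-approximation for the Multiple Depot Heterogeneous Traveling Salesman Problem with any number of vehicles, when the costs are symmetric, metric and monotonic in the vehicle index. We reprove this result with a simpler algorithm that treats one vehicle at a time. Each vehicle puts prices on the targets, and these prices become penalties for the preceding vehicle. The analysis consists of one elementary lemma about a single graph and a telescoping sum. A separate argument shows that their guarantee relative to an LP relaxation also holds for the new algorithm.

**Keywords and phrases.** Approximation Algorithm, Heterogeneous Traveling Salesman Problem, Local Ratio, Cost Sharing

## 1 Introduction

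In the Multiple Depot Heterogeneous Traveling Salesman Problem (MDHTSP), a fleet of vehicles must visit a set of targets. Every vehicle has its own depot and its own travel costs. The task is to divide the targets among the vehicles and route each vehicle on a tour from its depot, at minimum total cost.

The problem contains the metric TSP, so it is NP-hard. For identical vehicles, doubling a minimum spanning forest gives ratio 2, and Zhao, Liu and Xiao [11] recently obtained $1+1/\sqrt2$. For $n$ vehicles with unrelated metrics, a ratio of $3n/2$ is known [10].

**Monotonic MDHTSP.** Let $T$ be the set of targets and let $d_1,\dots,d_n$ be the depots. Vehicle $i$ moves in the complete undirected graph $(V_i,E_i)$ on $V_i=T\cup\{d_i\}$, with nonnegative edge costs $c^i$. Throughout the paper the costs are *monotonic*:
$$c^1_e\le c^2_e\le\dots\le c^n_e\qquad\text{for every edge $e$ joining two targets.}$$
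In the MDHTSP each $c^i$ also satisfies the triangle inequality. Each target must be visited exactly once, and a vehicle may stay at its depot at no cost.

A *Heterogeneous Spanning Forest* (HSF) is a family $H=(H_1,\dots,H_n)$ of disjoint trees covering $T$, where $H_i$ lies in $(V_i,E_i)$ and contains $d_i$. Its cost is $Cost(H)=\sum_i c^i(H_i)$. Here and below, $f(X)$ denotes $\sum_{x\in X}f_x$, and the cost of a walk counts edges with multiplicity.

Bae and Rathinam [1] obtained ratio 2 for two vehicles by treating the second vehicle as a source of penalties for the first. Rathinam, Ravi, Bae and Sundar [9] proved ratio 2 for every $n$. Their algorithm grows dual variables in all $n$ graphs simultaneously, with components that are active, inactive or frozen. The analysis shows that components of different vehicles are nested. It uses this nesting to justify a pruning procedure for frozen subgraphs, and then splits the dual value among the vehicles. Erlebach, Luo and Zhang [6] recently extended that method to a delivery problem. We know of no other proof for general $n$.

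**Contributions.** We prove the main result of [9] with a different algorithm, in three steps.

1. In a single rooted graph with penalties, we compute a price for each target, at most its penalty. Every walk from the root costs at least the total price of the targets it visits. Moreover, the price of *every* set $S$ of targets pays for attaching part of $S$ to the vertices outside $S$ and for the penalties of the rest (Lemma 1).
2. We compute prices for vehicles $n,\dots,1$, using each price vector as the next penalty vector. Vehicles $1,\dots,n$ then attach the targets that remain unserved. Monotonicity is used once, to hand edges to an earlier vehicle (Theorem 2).
3. The costs telescope to the total price for vehicle 1, which is a lower bound on the optimum (Theorem 3).

Because Lemma 1 holds for every $S$, it does not matter which targets the earlier vehicles leave behind. The proof therefore needs no simultaneous growth, no nesting, no record of frozen subgraphs and no linear program. It is complete at the end of Section 4. Section 5 recovers the additional fact from [9] that the forest costs at most the value of their LP relaxation. Only that section uses a nesting argument.

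Lemma 1 builds on known ideas. Its recursion is a local-ratio [2] form of the prize-collecting algorithm of Goemans and Williamson [7], and its degree count is theirs. Gutner [8] gave a local-ratio treatment of prize-collecting Steiner trees. The case $S=T$ yields the comparison between prize-collecting trees and walks due to Chaudhuri et al. [4]. Dezfuli et al. [5] generalized that comparison by a similar recursion of subtractions and contractions. When penalties are large, prices with both properties are given by Bird's rule [3], which charges each vertex for its parent edge in a minimum spanning tree. What we add is a single price vector that respects the penalties and works for all $S$, and the chaining of these vectors across vehicles.

## 2 Prices for a Single Vehicle

Consider a connected multigraph on $T\cup\{r\}$ with root $r$, edge costs $c\ge0$, and a penalty $\pi_v\ge0$ for each target $v\in T$. For a walk $W$, let $T(W)$ be the set of targets it visits.

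For $S\subseteq T$ and an edge set $F$, let $U(F,S)$ be the set of vertices of $S$ that $F$ does not connect to any vertex outside $S$. We call these vertices *stranded*. We call $F$ an *$S$-forest* if it is a forest and each of its trees has exactly one vertex outside $S$. Isolated vertices are not counted as trees. An $S$-forest has exactly $|S\setminus U(F,S)|$ edges.

Every edge set contains an $S$-forest with the same stranded vertices. To find one, repeatedly delete an edge that lies on a cycle, on a path between two vertices outside $S$, or in a component contained in $S$.

▶ **Lemma 1.** *One can compute in polynomial time prices $p_v$ with $0\le p_v\le\pi_v$ for $v\in T$, such that:*

**(a)** *every walk $W$ starting at $r$ satisfies $p(T(W))\le c(W)$;*

**(b)** *for every $S\subseteq T$, one can compute in polynomial time an $S$-forest $F$ with*
$$c(F)+\pi(U(F,S))\le p(S).$$

**Proof.** If $T=\emptyset$ there is nothing to prove. Otherwise we apply one of the two reductions below and recurse. Primes refer to the reduced instance, for which the lemma holds by induction on the depth of the recursion. We bound this depth at the end.

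*Contraction: some edge $e=(u,v)$ has cost zero.* Merge $u$ and $v$ into one vertex $w$, keeping parallel edges and discarding loops.

- If one end is the root, say $u=r$, then $w$ is the new root and we set $p_v=0$.
- Otherwise set $\pi'_w=\pi_u+\pi_v$, and split the returned price as $p_u=\min\{\pi_u,p'_w\}$ and $p_v=p'_w-p_u$.

All other targets keep their penalties and receive their returned prices. Thus $0\le p\le\pi$.

For (a), the image $W'$ of $W$ is a walk from the root, and
$$p(T(W))\le p'(T(W'))\le c(W')\le c(W).$$

For (b), let $S'$ consist of the new vertices all of whose preimages lie in $S$. Take the forest $F'$ for $S'$ and put $F=F'\cup\{e\}$. Every vertex outside $S'$ has a preimage outside $S$, so the image of a vertex of $U(F,S)$ lies in $U(F',S')$. Hence
$$c(F)+\pi(U(F,S))\le c(F')+\pi'(U(F',S'))\le p'(S')\le p(S).$$
Finally, reduce $F$ to an $S$-forest with the same stranded vertices.

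*Subtraction: all edge costs are positive.* Let $A=\{r\}\cup\{v\in T:\pi_v>0\}$. Set
$$c'_e=c_e-\tfrac{\varepsilon}{2}\,|e\cap A|\ \text{ for every edge }e,\qquad \pi'_v=\pi_v-\varepsilon\ \text{ for }v\in A\cap T,$$
where $\varepsilon>0$ is the largest value that keeps these numbers nonnegative. It is finite because some edge meets $r$. The other penalties remain zero. Put $p_v=p'_v+\varepsilon$ for $v\in A\cap T$, and $p_v=p'_v=0$ for the other targets. Again $0\le p\le\pi$.

For (a), let $W=(v_0,\dots,v_m)$. Since $v_0=r\in A$, its edges have at least $2\,|\{l\ge1:v_l\in A\}|$ ends in $A$. Therefore
$$c(W)\ge c'(W)+\varepsilon|T(W)\cap A|\ge p'(T(W))+\varepsilon|T(W)\cap A|=p(T(W)).$$

For (b), take the $S$-forest of the reduced instance and repeatedly delete leaves that belong to $S\setminus A$. Call the resulting $S$-forest $F$, and let $U=U(F,S)$ and $N=S\setminus U$. The deleted leaves have penalty zero, so $c'(F)+\pi'(U)\le p'(S)$ still holds. Now $F$ has $|N|$ edges, and every vertex of $N\setminus A$ has degree at least two. Thus
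$$\sum_{e\in F}|e\cap A|\le 2|N|-2|N\setminus A|=2|N\cap A|,$$
and so
$$c(F)+\pi(U)\le c'(F)+\varepsilon|N\cap A|+\pi'(U)+\varepsilon|U\cap A|\le p'(S)+\varepsilon|S\cap A|=p(S).$$

*Depth.* There are at most $|T|$ contractions. Each subtraction is followed by a contraction or lowers the number of positive penalties, and that number never increases. The depth is therefore at most $3|T|$. ◀

## 3 Algorithm

**Initialization.** Set $p^{n+1}_v=c^n_{(d_n,v)}$ for each target $v$. Let $S_1=T$, and let each tree $H_i$ consist of $d_i$ alone.

**Pricing.** For $i=n,\dots,1$, apply Lemma 1 to $(V_i,E_i)$ with root $d_i$, costs $c^i$ and penalties $p^{i+1}$. Call the resulting prices $p^i$. Then
$$p^1\le p^2\le\dots\le p^{n+1}.\tag{1}$$

**Main loop.** For $i=1,\dots,n$, let $F_i$ be the $S_i$-forest given by Lemma 1(b) for vehicle $i$, and put $S_{i+1}=U(F_i,S_i)$. Then
$$c^i(F_i)+p^{i+1}(S_{i+1})\le p^i(S_i).\tag{2}$$
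Each tree of $F_i$ has exactly one vertex $a$ outside $S_i$. Add that tree to the $H_j$ that contains $a$.

**Completion.** Join every target of $S_{n+1}$ directly to $d_n$ in $H_n$. To obtain tours, double each $H_i$ and shortcut an Euler tour.

### 3.1 Feasibility

▶ **Theorem 2.** *The family $H=(H_1,\dots,H_n)$ is an HSF, and*
$$Cost(H)\le\sum_{i=1}^n c^i(F_i)+p^{n+1}(S_{n+1}).$$

**Proof.** We show by induction that, at the start of iteration $i$, the $H_j$ are disjoint trees covering exactly the targets in $T\setminus S_i$, and only those with $j<i$ contain targets. This is clear for $i=1$.

Consider a tree $K$ of $F_i$ and its vertex $a$ outside $S_i$. If $a=d_i$, then $K$ joins $H_i$ at cost $c^i(K)$. Otherwise $a$ is a target of some $H_j$ with $j<i$. In that case every edge of $K$ joins two targets, so $K$ lies in $(V_j,E_j)$ and costs $c^j(K)\le c^i(K)$ by monotonicity.

In both cases $K$ meets the existing trees only at $a$, so they remain disjoint trees. Iteration $i$ thus adds exactly the targets of $S_i\setminus S_{i+1}$, at cost at most $c^i(F_i)$. The completion step adds the remaining targets at cost $p^{n+1}(S_{n+1})$. ◀

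## 4 Approximation Guarantee

▶ **Theorem 3.** *For any number of vehicles with nonnegative, symmetric and monotonic costs, the algorithm runs in polynomial time and returns an HSF of at most twice the minimum cost. If the costs also satisfy the triangle inequality, its tours are a 2-approximation for the MDHTSP.*

Both claims follow by comparison with the total price $p^1(T)$.

▶ **Lemma 4.** *Let $W_i$ be a walk from $d_i$ in $(V_i,E_i)$ for each $i$, and suppose that these walks together visit every target. Then*
$$Cost(H)\le p^1(T)\le\sum_{i=1}^n c^i(W_i).$$

**Proof.** Summing (2) over $i$ gives $\sum_i c^i(F_i)+p^{n+1}(S_{n+1})\le p^1(T)$. With Theorem 2 this proves the first inequality. By (1) and Lemma 1(a),
$$p^1(T)\le\sum_i p^1(T(W_i))\le\sum_i p^i(T(W_i))\le\sum_i c^i(W_i).\qquad◀$$

**Proof of Theorem 3.** For the first claim, apply Lemma 4 to Euler tours of the doubled trees of a minimum HSF. For the second, apply it to the optimal tours. Then $Cost(H)$ is at most the optimum of the MDHTSP, and by the triangle inequality our tours cost at most $2\,Cost(H)$.

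Each vehicle needs at most $3|T|$ reductions. Performing or undoing a reduction takes $O(|T|^2)$ arithmetic operations, for a total of $O(n|T|^3)$. Each reduction at most doubles the common denominator of the data, so all numbers have polynomial length. ◀

## 5 Comparison with the LP Relaxation

For nonempty $S\subseteq T$, let $\delta_i(S)$ be the set of edges of $E_i$ with exactly one end in $S$. The relaxation in [9] minimizes $\sum_i\sum_{e\in E_i}c^i_ex^i_e$ over $x,z\ge0$, subject to
$$x^i(\delta_i(S))\ge2\sum_{U:\,S\subseteq U\subseteq T}(z^{i-1}_U-z^i_U)\qquad\text{for all $i$ and all nonempty }S\subseteq T.$$
Here $z^0$ is the indicator of $U=T$, and $z^n=0$. Let $Cost_{lp}$ be the optimal value.

▶ **Theorem 5.** *For nonnegative, symmetric and monotonic costs, $Cost(H)\le p^1(T)\le Cost_{lp}$.*

We construct a dual solution. Given numbers $Y_i(S)\ge0$, write $\hat Y_i(U)=\sum_{S\subseteq U}Y_i(S)$. The dual constraints are
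$$\sum_{S:\,e\in\delta_i(S)}Y_i(S)\le c^i_e\qquad(e\in E_i,\ i\le n),\tag{3}$$
$$\hat Y_i(U)\le\hat Y_{i+1}(U)\qquad(U\subseteq T,\ i<n).\tag{4}$$
If they hold, every feasible $(x,z)$ has cost at least
$$\sum_{i,S}Y_i(S)\,x^i(\delta_i(S))\ge2\sum_{i,U}(z^{i-1}_U-z^i_U)\,\hat Y_i(U)\ge2\hat Y_1(T).\tag{5}$$

**A common clock.** Call the recursion that computes $p^i$ *run $i$*. For the analysis, replay all runs from time $0$. A subtraction of $\varepsilon$ takes $\varepsilon$ units of time, during which costs and penalties fall linearly. Contractions take no time, and the state at time $t$ is taken after all contractions due at $t$.

The current vertices of run $i$ are subsets of $V_i$, which we call *$i$-clusters*. A cluster is *active* if it contains $d_i$ or has positive penalty. After the run ends, $V_i$ remains as its only cluster.

An *$i$-block* at time $t$ is a maximal subset of $T$ that has been a vertex of run $i$ so far. The blocks partition $T$. Each block either is a current depot-free cluster or has been contracted into the root. We call a block active only if it is a current active cluster.

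For $C\subseteq T$, let $w_i(C,t)$ be the sum, over all $S\subseteq C$, of the time in $[0,t]$ during which $S$ is an active $i$-cluster. Unrolling the recursion gives two facts.

- **(P)** A depot-free $i$-cluster $C$ has penalty $p^{i+1}(C)-w_i(C,t)\ge0$ at time $t$.
- **(Q)** An $i$-block $B$ at time $t$ satisfies $w_i(B,t)\le p^i(B)$, with strict inequality exactly when $B$ is active.

To see (Q), note that $p^i(B)-w_i(B,t)$ is the price given to $B$ by the remainder of the run. This is zero if $B$ was contracted into the root or has penalty zero. If $B$ is active, it is at least the time left in the current subtraction, which is positive.

The next lemma adapts the nesting argument of [9, Lemma 3].

▶ **Lemma 6.** *For every $i<n$ and every time $t$:*

1. *every $(i+1)$-block lies inside an $i$-cluster;*
2. *$w_i(C,t)\le w_{i+1}(C,t)$ for every depot-free $i$-cluster $C$;*
3. *every $i$-cluster that contains an active $(i+1)$-block is active.*

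**Proof.** Let $0=t_0<t_1<\dots<t_m$ be the times at which either run starts or finishes a step, and put $t_{m+1}=\infty$. Clusters, blocks and their activity are constant on each interval $[t_k,t_{k+1})$. We assume the claims before $t_k$ and prove them on this interval.

An $(i+1)$-block is connected by edges that run $i+1$ contracted between depot-free vertices. Let $e$ be such an edge, contracted at time $s\le t_k$. By claims 1 and 3 before time $s$, each end of $e$ was in an active $i$-cluster whenever it was in an active $(i+1)$-cluster. So, as long as $e$ survives in run $i$, its cost falls there at least as fast as in run $i+1$. Since $c^i_e\le c^{i+1}_e$, its ends lie in one $i$-cluster at time $s$. This proves claim 1.

Claim 3 is trivial for the cluster containing $d_i$, so let $C$ be a depot-free $i$-cluster. Claim 2 holds for $C$ at time $t_k$. For $k=0$ both sides are zero. For $k>0$, use continuity and sum claim 2 over the clusters of the previous interval that make up $C$.

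By claim 1, $C$ is a disjoint union of $(i+1)$-blocks. Summing (Q) over them gives
$$w_{i+1}(C,t_k)\le p^{i+1}(C),$$
with strict inequality exactly when one of them is active. There are two cases.

- *Some block in $C$ is active.* Then $w_i(C,t_k)<p^{i+1}(C)$, so $C$ is active by (P). This proves claim 3. On the interval, $w_i(C,\cdot)$ grows at rate $1$ and $w_{i+1}(C,\cdot)$ at rate at least $1$, so claim 2 persists.
- *No block in $C$ is active.* Then (P) gives $w_i(C,t)\le p^{i+1}(C)=w_{i+1}(C,t_k)\le w_{i+1}(C,t)$ throughout the interval. ◀

**Proof of Theorem 5.** For $S\subseteq T$, let $Y_i(S)$ be half the total time during which $S$ is an active $i$-cluster. During that time, $S$ contributes $1/2$ to the rate of decrease of every edge cost in $\delta_i(S)$. Costs stay nonnegative, so (3) holds.

For (4), consider a set $C$ with $Y_i(C)>0$, and let $t$ be the time at which it ceases to be an $i$-cluster. By Lemma 6 and continuity,
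$$2\hat Y_i(C)=w_i(C,t)\le w_{i+1}(C,t)\le2\hat Y_{i+1}(C).$$
The sets with $Y_i(C)>0$ form a laminar family, so the maximal ones inside a given $U$ are disjoint. Summing over them gives (4).

Finally, (Q) at the end of run 1 gives $2\hat Y_1(T)=p^1(T)$. The theorem follows from (5) and Lemma 4. ◀
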